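# Gaussian approximations in high dimensional filtering with random sensors: a fluctuation–dissipation criterion for the ensemble Kalman filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** It has been suggested that the ensemble Kalman filter (EnKF) works because low dimensional projections of high dimensional laws are nearly Gaussian. We determine how far this is true for the conditional mean. The state has dimension $n$, log-concave noise of bounded covariance, and dynamics built from local functions with bounded derivatives. The nonlinearity need not be small. The state is observed in Gaussian noise through $k=o(n)$ random projections per step, over a fixed horizon. We prove that Gaussian regression on the whole observation record has excess risk $O(k^2/n)$, and that this order is sharp. The mean-field EnKF has excess risk $o(k)$ if and only if an explicit fluctuation–dissipation defect of the dynamics tends to zero. Some strongly nonlinear systems meet this criterion, while in others the EnKF is worse than ignoring the data. Throughout the class, regressing the ensemble on its stored simulated observations achieves excess risk $o(k)$ without further model runs.

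*Keywords:* Ensemble Kalman filter; Gaussian approximations; Log-concave distributions; Random projections; Linear response

## 1. Introduction

The EnKF [2] moves an ensemble by the nonlinear dynamics and assimilates each observation by a formula that is exact for Gaussian laws. Borkar, Dwivedi and Sahasrabudhe [1] proposed that high dimension itself explains its success, through Klartag's central limit theorem for log-concave measures [3]. They treated a single conditional expectation and left the dynamical problem open. This paper solves that problem, on finite horizons, for a large class of systems observed through random projections.

On the static side, Hall and Li [4] showed that conditional means given typical projections are nearly linear. Steinberger and Leeb [5] allow $o(\log n)$ noiseless projections, and Reeves [6] gives entropy bounds for noisy ones. On the dynamic side, the large ensemble limit of the EnKF generally differs from the Bayes filter [7]. The two are known to be close for near-Gaussian and near-linear models [8,9], and at large times for linear models with Gaussian noise and non-Gaussian initial law [10]. These results compare whole distributions. We compare only means, but we assume neither near-linearity nor near-Gaussianity, and we obtain a condition that is both necessary and sufficient.

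We find that high dimension justifies the Gaussian formula, but not always its recursive use. Bayes' rule reweights the forecast law, whereas the EnKF displaces the ensemble members. In high dimension the two operations have the same immediate effect on the mean. At later times, a reweighting acts through the time correlations of the system, and a displacement acts through its mean linear response. Equality of these two effects is the Gaussian fluctuation–dissipation relation, which Leith [11] brought into climate science.

The resulting error can be removed using quantities that the EnKF already computes. Our corrected estimate approximates the ensemble smoother of [12], which uses a freely running ensemble. It is also related to the classical use of lagged innovations to detect suboptimal linear filters [13].

Section 2 compares the Bayes estimate with Gaussian regression. Section 3 identifies the high dimensional behaviour of the EnKF. Section 4 proves the criterion and gives examples. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

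### 1.1. Outline of the problem

Let $1\le k\le n/2$ and consider, up to time $T$,
$$X_0=W_0,\qquad X_t=F_t(X_{t-1})+W_t\in\mathbb R^n,\qquad Y_t=H_tX_t+V_t\in\mathbb R^k.$$
The $V_t$ are standard Gaussian. All the $W_t$, all the $V_t$ and $H=(H_0,\dots,H_T)$ are independent, and $H$ is known to the estimator. We assume the following, for constants $L,d\ge1$.

**(A1)** Each $W_t$ is log-concave, possibly degenerate, with $\operatorname{Cov}W_t\preceq LI$.

**(A2)** $F_t(x)=B_t\Phi_t(A_tx)$, where $A_t:\mathbb R^n\to(\mathbb R^d)^\ell$ and $B_t:\mathbb R^\ell\to\mathbb R^n$ are linear with norms at most $L$, and $n\le\ell\le Ln$. Here $\Phi_t(z)=(\phi_{t,j}(z_j))_{j\le\ell}$, with $\phi_{t,j}\in C^2(\mathbb R^d)$, $|\nabla\phi_{t,j}|\le1$ and $\|\nabla^2\phi_{t,j}\|\le1$.

**(A3)** Each $H_t$ is uniform among the $k\times n$ matrices with orthonormal rows. The $H_t$ are either all equal (*fixed sensors*) or independent (*moving sensors*).

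Assumption (A2) covers linear maps of bounded norm. It also covers lattice models with finite range interactions and bounded first and second derivatives. Deterministic and unstable dynamics are allowed. Unless stated otherwise, $c,C>0$ depend only on $L,d,T$.

Write $E_H,\operatorname{Cov}_H$ for moments given $H$. The *Bayes estimate* and the *Gaussian estimate* are
$$x_t^*=E_H[X_t\mid Y_{0:t}],\qquad g_t=EX_t+\operatorname{Cov}_H(X_t,Y_{0:t})\operatorname{Cov}_H(Y_{0:t})^{-1}(Y_{0:t}-E_HY_{0:t}).$$

Let $(W',V')$ be an independent copy of the noises, and let $E',\operatorname{Cov}'$ integrate over this copy only. The *mean-field EnKF* starts from $Z_0=W_0'$ and is given by
$$\begin{aligned}\zeta_t&=H_tZ_t+V_t', & K_t&=\operatorname{Cov}'(Z_t,\zeta_t)\operatorname{Cov}'(\zeta_t)^{-1},\\ Z_t^+&=Z_t+K_t(Y_t-\zeta_t),\quad & Z_{t+1}&=F_{t+1}(Z_t^+)+W'_{t+1}.\end{aligned}\tag{1}$$
Its estimate is $m_t=E'Z_t^+$. Our *corrected estimate* leaves (1) unchanged and uses the stored $\zeta_s$:
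$$\hat m_t=E'Z_t+\operatorname{Cov}'(Z_t,\zeta_{0:t})\operatorname{Cov}'(\zeta_{0:t})^{-1}(Y_{0:t}-E'\zeta_{0:t}).\tag{2}$$

The mean square error of an estimate $m$ exceeds the Bayes error by the *excess risk* $E|m-x_t^*|^2$. The data-free estimate $EX_t$ has excess risk at most $Ck$, and generally of that order; see (16). We therefore call an estimate *asymptotically optimal* if its excess risk is $o(k)$ for every $t\le T$.

The results involve the correlations and mean responses of the unobserved system,
$$\Sigma_{t,s}=\operatorname{Cov}(X_t,X_s),\qquad R_{t,s}=E\big[DF_t(X_{t-1})\cdots DF_{s+1}(X_s)\big].$$
Set
$$\sigma_{t,s}=\frac{\operatorname{Tr}\Sigma_{t,s}}n,\qquad\varepsilon^2=\frac kn\log\frac{en}k,\qquad\eta=\varepsilon\log\frac{en}k.$$
Then $\eta$ is bounded and tends to zero with $k/n$. The main result is Theorem 4.2. For moving sensors it says that, up to an error $Ck\eta$, the excess risk of $m_t$ is
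$$\frac kn\sum_{s<t}\frac{\|\Sigma_{t,s}-R_{t,s}\Sigma_{s,s}\|_F^2}{1+\sigma_{s,s}}.\tag{3}$$
For fixed sensors the criterion has additional memory terms. In both cases $\hat m_t$ has excess risk at most $Ck\eta^2$.

## 2. Gaussian regression on the observation record

We recall two facts.

**(F1)** (The Kannan–Lovász–Simonovits inequality, [14, Theorem 1.1].) There is a universal $\kappa$ such that $\operatorname{Var}f(\xi)\le\kappa E|\nabla f(\xi)|^2$ for every isotropic log-concave vector $\xi$ and locally Lipschitz $f$. Consequently a 1-Lipschitz image of $\xi$ has covariance at most $\kappa I$, and a centred 1-Lipschitz function of $\xi$ has $L^p$ norm at most $Cp$.

**(F2)** ([15].) For $p\le q$, the least singular value of a $p\times q$ standard Gaussian matrix has mean at least $\sqrt q-\sqrt p$. Its norm exceeds $\sqrt p+\sqrt q+x$ with probability at most $e^{-x^2/2}$.

Write $W_t=EW_t+(\operatorname{Cov}W_t)^{1/2}\xi_t$ with $\xi_t$ isotropic and log-concave, adding Gaussian coordinates in degenerate directions. Then (F1) applies to $\omega=(\xi_{0:T},V_{0:T})$ and to its copy $\omega'$.

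We may also write $G_t=(G_tG_t^\top)^{1/2}H_t$, where $G_t$ has independent $N(0,1/n)$ entries and $G_tG_t^\top$ is independent of $H$. We take the $G_t$ equal or independent according to (A3). By (F2) and Jensen's inequality,
$$E\,s_{\min}(G_t)^p\ge4^{-p}\qquad(p\ge1).\tag{4}$$

**Lemma 2.1.** *For a deterministic matrix $M$ and a deterministic 3-tensor $M'$ on $\mathbb R^n$,*
$$E\|H_sMH_u^\top\|_F^2\le C\frac{k^2\|M\|_F^2+k(\operatorname{Tr}M)^2}{n^2},\qquad E\|(H_r\otimes H_s\otimes H_u)M'\|_F^2\le C\frac{k^2}{n^2}\|M'\|_F^2.$$
*Here $C$ is universal, and the trace term is absent if $H_s,H_u$ are independent.*

*Proof.* By (4) it suffices to treat the $G_t$. Apply Wick's formula to the $2j$ Gaussian factors, where $j=2,3$. A pairing that matches the first $j$ factors with the last $j$ contributes at most $(k/n)^j$ times the squared Frobenius norm. For $j=2$, the remaining pairing contributes $k(\operatorname{Tr}M)^2/n^2$, or zero in the independent case. For $j=3$, each remaining pairing leaves at most two free row indices. It contracts two partial traces of $M'$, each of norm at most $\sqrt n\|M'\|_F$, and so contributes at most $k^2n^{-2}\|M'\|_F^2$. □

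The next proof uses the construction of Stein kernels from a Poincaré inequality [16], iterated as in [17]. Derivatives are then moved onto the Gaussian noise, as in [18].

**Theorem 2.2.** *Assume (A1) and (A3), and let every $F_t$ be $\lambda$-Lipschitz.*

*(a) For $t\le T$, $E|g_t-x_t^*|^2\le C(L,\lambda,T)\,k^2/n$.*

*(b) If $\lambda<1$, then $E|g_t-x_t^*|^2\le C(L,\lambda)\,k(k+\log^2n)/n$ for all $t\ge0$.*

*(c) If $X_0$ has independent centred standard exponential coordinates, then $E|g_0-x_0^*|^2\ge k^2/(36n)$.*

*Proof.* For (a) and (b) it suffices to consider the final time $T$, and we may centre the path $X=X_{0:T}$. The path is a Lipschitz function of $\xi_{0:T}$ with constant $\sqrt L\sum_{j\le T}\lambda^j$. It therefore satisfies a Poincaré inequality with a constant $\kappa_1$, which is independent of $T$ if $\lambda<1$.

Let $f$ be a square integrable function of $X$. The functional $\nabla\psi\mapsto\operatorname{Cov}(f,\psi(X))$ is bounded in $L^2$. The Riesz theorem gives a vector field $\mathcal Tf$ with
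$$\operatorname{Cov}(f,\psi)=E\langle\mathcal Tf,\nabla\psi\rangle,\qquad E|\mathcal Tf|^2\le\kappa_1\operatorname{Var}f,$$
for all smooth $\psi$ whose gradient grows at most linearly. Apply $\mathcal T$ twice more, componentwise. For centred $f$, and $\psi$ either quadratic or with bounded derivatives,
$$E[f\psi]=\langle E\mathcal Tf,E\nabla\psi\rangle+\langle E\mathcal T^2f,E\nabla^2\psi\rangle+E\langle\mathcal T^3f,\nabla^3\psi\rangle.\tag{5}$$
Linear and quadratic $\psi$ show that $E\mathcal Tf=E[fX]$, and that the symmetric part of $E\mathcal T^2f$ is $M_f=\frac12E[fXX^\top]$. Moreover $\|M_f\|_F^2\le\kappa_1^2Ef^2$ and $E\|\mathcal T^3f\|_F^2\le\kappa_1^3Ef^2$.

Let $\mathbf H=\operatorname{diag}(H_0,\dots,H_T)$. For bounded measurable $h$, take $\psi(x)=E_Hh(\mathbf Hx+V)$. Then
$$\nabla^j\psi(x)=(\mathbf H^\top)^{\otimes j}E_H[h(\mathbf Hx+V)\,\mathrm{He}_j(V)],$$
where $\mathrm{He}_j$ is the $j$th Hermite tensor. Since $h$ is arbitrary, (5) gives
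$$E_H[f\mid Y]=\langle\mathbf HE[fX],E_H[V\mid Y]\rangle+\rho_f,\tag{6}$$
where
$$\rho_f=E_H\big[\langle\mathbf H^{\otimes2}M_f,\mathrm{He}_2(V)\rangle+\langle\mathbf H^{\otimes3}\mathcal T^3f,\mathrm{He}_3(V)\rangle\mid Y\big].$$
As $V$ is independent of $X$,
$$E_H\rho_f^2\le2\|\mathbf H^{\otimes2}M_f\|_F^2+6E_H\|\mathbf H^{\otimes3}\mathcal T^3f\|_F^2.$$
Let $\rho_t\in\mathbb R^n$ collect these remainders for the coordinates of $X_t$. Lemma 2.1, applied to each block, yields
$$E|\rho_t|^2\le C\frac{k^2}n+C\frac k{n^2}\sum_{s,u}|q_{t,s,u}|^2,\qquad q_{t,s,u}=E[X_t\langle X_s,X_u\rangle],\tag{7}$$
with $C$ depending only on $\kappa_1$. Also $|q_{t,s,u}|^2\le\kappa_1\operatorname{Var}\langle X_s,X_u\rangle\le Cn$.

Put $\Sigma=\operatorname{Cov}X$ and $\Gamma=I+\mathbf H\Sigma\mathbf H^\top$. Substitute $E_H[V\mid Y]=Y-\mathbf HE_H[X\mid Y]$ in (6) and solve:
$$E_H[X\mid Y]-\Sigma\mathbf H^\top\Gamma^{-1}Y=(I-\Sigma\mathbf H^\top\Gamma^{-1}\mathbf H)\rho.\tag{8}$$
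The last block on the left is $x_T^*-g_T$. The matrix on the right has norm at most $1+\kappa_1$. This proves (a).

For (b), suppose that $\{t,s,u\}$ has diameter $j\ge1$. Two consecutive members of this set are at least $j/2$ apart; let $r$ be the earlier one. In the factors of $q_{t,s,u}$ later than $r$, replace $W_0,\dots,W_r$ by independent copies. One centred factor is then independent of the other two, so the expectation vanishes. Each altered factor changes by at most $C\sqrt n\lambda^{j/2}$ in $L^3$. Hence $|q_{t,s,u}|^2\le Cn^3\lambda^j$, and
$$\sum_{s,u}|q_{t,s,u}|^2\le C\sum_{j\ge0}(j+1)\min(n,n^3\lambda^j)\le Cn\log^2n.$$

It remains to localize (8) in time, by the Combes–Thomas argument. For $s\le t$, $E[X_t\mid X_s]$ is $\lambda^{t-s}$-Lipschitz in $X_s$, so $\|\Sigma_{t,s}\|\le\kappa_1\lambda^{t-s}$. Let $\Lambda$ multiply block $s$ by $e^{-\theta(T-s)}$. For small $\theta=\theta(L,\lambda)>0$,
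$$\|\Lambda\Sigma\Lambda^{-1}-\Sigma\|\le2\kappa_1\sum_{j\ge1}\lambda^j(e^{\theta j}-1)\le\tfrac12.$$
Since $\Lambda$ commutes with $\mathbf H$ and $\Gamma\succeq I$, we get $\|\Lambda\Gamma^{-1}\Lambda^{-1}\|\le2$. Thus (8) gives $|x_T^*-g_T|\le C|\Lambda\rho|$, and (b) follows from (7).

For (c), let $\Pi=H_0^\top H_0/2$. Then $g_0=\Pi X_0+H_0^\top V_0/2$ and $\operatorname{Cov}_Hg_0=\Pi$. The third and fourth cumulants of the exponential law are 2 and 6, so
$$E_H[(X_0-g_0)_i\,g_{0,i}^2]=2\Pi_{ii}^2-2\sum_j\Pi_{ij}^3,\qquad E_Hg_{0,i}^4\le9\Pi_{ii}^2.$$
We have $\Pi_{ii}\le1/2$, and $E\Pi_{ij}^3=0$ for $i\ne j$ by sign symmetry. Therefore $E\sum_i(x_0^*-g_0)_i\,g_{0,i}^2\ge E\sum_i\Pi_{ii}^2$. By Cauchy–Schwarz,
$$E|x_0^*-g_0|^2\ge\tfrac19E\sum_i\Pi_{ii}^2\ge\frac{k^2}{36n}.\qquad\square$$

**Remark 1.** Since $m_0=\hat m_0=g_0$, part (c) shows that $k=o(n)$ is necessary for any of these estimates to be asymptotically optimal throughout our class.

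## 3. The ensemble as a linear response filter

Define the *linear response filter* by
$$a_t^-=EX_t+\sum_{s<t}R_{t,s}(a_s-a_s^-),\qquad a_t=a_t^-+K_t^0(Y_t-H_ta_t^-),$$
where
$$K_t^0=P_t^0H_t^\top(H_tP_t^0H_t^\top+I)^{-1},\qquad P_t^0=\operatorname{Cov}_H(X_t-a_t^-).$$
Given $H$, this filter is affine in $Y$.

We shall show that the EnKF is close to it. A direct Lipschitz estimate loses a factor $\sqrt k$ at each step, because errors in the gain multiply an innovation of that size. We avoid the loss with a device from compressive sensing [19]: no vector in a random low dimensional subspace has much mass on a few coordinates.

**Definition 3.1.** Let the rows of $M$ be divided into $\ell$ blocks $M_1,\dots,M_\ell$ of size at most $d$. Then $[M]$ is the largest operator norm of a submatrix formed from $k$ blocks.

This is a seminorm, and $[MM']\le[M]\,\|M'\|$. In this section, $\chi=O(b)$ means that $(E|\chi|^p)^{1/p}\le C_pb$ for every finite $p$, with the expectation over all the randomness. Such bounds can be multiplied, and they are preserved by $\chi\mapsto(E'\chi^2)^{1/2}$.

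**Lemma 3.2.** *(a) If $0\le\alpha_j\le q$ and $\sum_j\alpha_j^2\le q^2k$, then $\sum_j\alpha_j^2|M_jv|^2\le q^2[M]^2|v|^2$.*

*(b) If $M$ is independent of $H$ and $\|M\|\le C$, then $[MH_u^\top]=O(\varepsilon)$.*

*Proof.* The vector $(\alpha_j^2/q^2)_j$ is a convex combination of indicators of sets of size at most $k$. This gives (a).

For (b), condition on $M$. A submatrix of $MG_u^\top$ formed from $k$ blocks has norm at most $Cn^{-1/2}$ times that of a standard Gaussian matrix of size at most $dk\times k$. There are at most $(eLn/k)^k$ such submatrices. By (F2) and a union bound, $[MG_u^\top]=O(\varepsilon)$. Now use $s_{\min}(G_u)[MH_u^\top]\le[MG_u^\top]$, independence and (4). □

We need one more fact.

**(F3)** For an isotropic log-concave law, let $\mathcal P_\tau$ be the symmetric Markov semigroup with Dirichlet form $E|\nabla f|^2$. It does not increase Lipschitz constants [20]. By (F1) and the spectral theorem, Lipschitz functions $f,h$ satisfy
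$$\operatorname{Cov}(f,h)=\int_0^\infty E\langle\nabla f,\nabla\mathcal P_\tau h\rangle\,d\tau,\qquad E|\nabla\mathcal P_\tau h|^2\le e^{-2\tau/\kappa}E|\nabla h|^2.$$

**Theorem 3.3.** *Under (A1)–(A3), for $t\le T$,*
$$|m_t-a_t|=O(\eta\sqrt k),\qquad|\hat m_t-g_t|=O(\eta\sqrt k).$$
*This remains true if (1) is run with any gains such that $(H,Y,K_{0:T})$ is independent of $\omega'$ and*
$$\|K_t-\operatorname{Cov}'(Z_t,\zeta_t)\operatorname{Cov}'(\zeta_t)^{-1}\|\le Cn^{-1/2}.\tag{9}$$

*Proof.* **Step 1: a comparison ensemble.** Let $X',Y'$ be the state and observations generated by $\omega'$ with the same $H$. Set
$$U_t=X_t'+a_t^-(Y)-a_t^-(Y'),\qquad\zeta_t^0=H_tU_t+V_t'.$$
Then $E'U_t=a_t^-$, $\operatorname{Cov}'U_t=P_t^0$, and
$$U_t=X_t'+\sum_{s<t}R_{t,s}K_s^0(Y_s-\zeta_s^0),\qquad K_t^0=\operatorname{Cov}'(U_t,\zeta_t^0)\operatorname{Cov}'(\zeta_t^0)^{-1}.$$

If the gains before time $t$ are bounded, then $Z_t$ and $U_t$ are $C$-Lipschitz in $\omega'$. Their covariances are then bounded by (F1). Since $\operatorname{Cov}'\zeta_t$ and $\operatorname{Cov}'\zeta_t^0$ are at least $I$, the gains at time $t$ are bounded too. By induction these bounds hold for all $t\le T$ and all $H,Y$.

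Let $Q=1+|Y-Y'|/\sqrt k$, so that $Q=O(1)$ by (F1). Since $Y_t-\zeta_t=Y_t-Y_t'-H_t(Z_t-X_t')$, another induction gives
$$|Y_t-\zeta_t|+|Z_t^+-X_t'|\le CQ\sqrt k.\tag{10}$$

Finally, $P_t^0H_t^\top=\operatorname{Cov}_H(X_t-a_t^-,Y_t-H_ta_t^-)$. This is a sum of the matrices $\Sigma_{t,u}H_u^\top$ $(u\le t)$ and $R_{t,s}K_s^0$ $(s<t)$, each multiplied on the right by a bounded matrix. Inductively,
$$K_t^0=\sum_{i\le C}M_iH_{u_i}^\top M_i',\qquad M_i\text{ deterministic},\quad\|M_i\|,\|M_i'\|\le C.\tag{11}$$

**Step 2: Jacobians.** Let $J_{t,s}=DF_t(X'_{t-1})\cdots DF_{s+1}(X'_s)$, with $J_{s,s}=I$. These matrices are independent of $H$, and $E'J_{t,s}=R_{t,s}$. Define $\tilde J_{t,s}$ by replacing each factor $DF_r(X'_{r-1})$ with $DF_r(Z^+_{r-1})$. Define $\bar J_{t,s}$ by replacing it with the average of $DF_r$ over the segment from $X'_{r-1}$ to $Z^+_{r-1}$.

In either case the factor changes by $B_r\Psi_rA_r$, where $\Psi_r$ is block diagonal. Its blocks have norms
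$$\alpha_j\le\min\{2,\,|(A_r(Z^+_{r-1}-X'_{r-1}))_j|\}.$$
By (10), Lemma 3.2(a) applies with $q=CQ$. We have the two telescoping identities
$$\tilde J_{t,s}-J_{t,s}=\sum_{s<r\le t}\tilde J_{t,r}B_r\Psi_rA_rJ_{r-1,s}=\sum_{s<r\le t}J_{t,r}B_r\Psi_rA_r\tilde J_{r-1,s},$$
and likewise for $\bar J$. Let $M$ be bounded and depend only on $\omega'$. Lemma 3.2(b) bounds both $[A_rJ_{r-1,s}MH_u^\top]$ and $[B_r^\top J_{t,r}^\top H_u^\top]$. Hence
$$\|(\tilde J_{t,s}-J_{t,s})MH_u^\top\|=O(\varepsilon),\qquad\|H_u(\tilde J_{t,s}-J_{t,s})\|=O(\varepsilon),\tag{12}$$
and the same bounds hold for $\bar J$.

For a random matrix put $\|M\|_*=\sup_{|w|=1}(E'|M^\top w|^2)^{1/2}$. We claim that
$$\|(J_{t,s}-R_{t,s})K_s^0\|_*=O(\varepsilon).\tag{13}$$
Fix $v$ and a unit vector $w$, and let $p_r=B_r^\top J_{t,r}^\top w$, so that $|p_r|\le C$. The derivative of $w^\top J_{t,s}v$ along a unit direction in $\omega'$ is
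$$\sum_{s<r\le t}\sum_jp_{r,j}\,\nabla^2\phi_{r,j}\big[(A_r\dot X'_{r-1})_j,(A_rJ_{r-1,s}v)_j\big],$$
where the directional derivative $\dot X'_{r-1}$ has norm at most $C$. Thus
$$|\nabla(w^\top J_{t,s}v)|^2\le C\sum_{r,j}p_{r,j}^2\,|(A_rJ_{r-1,s}v)_j|^2.$$
Apply (F1) and sum over the columns $v$ of $K_s^0$. Each block of a matrix $M$ satisfies $\|M_j\|_F^2\le d[M]^2$. The square of the left side of (13) is therefore at most $C\sum_rE'[A_rJ_{r-1,s}K_s^0]^2$. Now (11) and Lemma 3.2(b) prove the claim.

**Step 3: the induction.** Put $\Delta_t=Z_t-U_t$, so that $\zeta_t-\zeta_t^0=H_t\Delta_t$. We prove by induction on $t$ that

1. $|E'\Delta_t|=O(\eta\sqrt k)$;
2. $\|\operatorname{Cov}'(H_t\Delta_t)\|^{1/2}=O(\eta)$;
3. $\|\operatorname{Cov}'(Z_t,\zeta_s)-\operatorname{Cov}'(U_t,\zeta_s^0)\|=O(\eta)$ for $s\le t$.

All three hold at $t=0$, since $\Delta_0=0$. Suppose that they hold before time $t$. Together with (9), they give $\|K_s-K_s^0\|=O(\eta)$ for $s<t$. Write
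$$\tilde JK-RK^0=\tilde J(K-K^0)+(\tilde J-J)K^0+(J-R)K^0,$$
and similarly for $\bar J$. By (11)–(13),
$$\|\tilde J_{t,s}K_s-R_{t,s}K_s^0\|_*+\|\bar J_{t,s}K_s-R_{t,s}K_s^0\|_*=O(\eta).\tag{14}$$
Define
$$\Theta=\Delta_t+\sum_{s<t}R_{t,s}K_s^0H_s\Delta_s=Z_t-X_t'-\sum_{s<t}R_{t,s}K_s^0(Y_s-\zeta_s).$$
By the induction hypothesis, it suffices to prove claims 1 and 2 with $\Theta$ in place of $\Delta_t$.

From (1), $Z_t-X_t'=\sum_{s<t}\bar J_{t,s}K_s(Y_s-\zeta_s)$. Hence
$$|E'\Theta|\le\sum_{s<t}\|\bar J_{t,s}K_s-R_{t,s}K_s^0\|_*\,(E'|Y_s-\zeta_s|^2)^{1/2}.$$
Claim 1 follows from (10) and (14).

Next, differentiating (1) in $\omega'$ gives $D\Theta=\Xi_1+\Xi_2$, where
$$\Xi_1=\sum_{s<t}(\tilde J_{t,s}-J_{t,s})DW_s',\qquad\Xi_2=-\sum_{s<t}(\tilde J_{t,s}K_s-R_{t,s}K_s^0)D\zeta_s.$$
The matrices $DW_s'$ are constant and bounded, and $\|D\zeta_s\|\le C$. So $\|H_t\Xi_1\|_*=O(\varepsilon)$ by (12), and $\|\Xi_2\|_*=O(\eta)$ by (14). Claim 2 follows from (F1).

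For claim 3, apply (F3) to $\omega'$:
$$\operatorname{Cov}'(\Theta,Y_u')=\int_0^\infty E'\big[(\Xi_1+\Xi_2)(D\mathcal P_\tau Y_u')^\top\big]\,d\tau.$$
The term with $\Xi_2$ has norm at most $Ce^{-\tau/\kappa}\|\Xi_2\|_*$, so it contributes $O(\eta)$.

We have $\mathcal P_\tau Y_u'=H_u\mathcal P_\tau X_u'+e^{-\tau}V_u'$, and the columns of $\Xi_1$ corresponding to $V'$ vanish. The other term is therefore $E'[\Xi_1(D\mathcal P_\tau X_u')^\top H_u^\top]$. Its norm is at most $Ce^{-\tau/\kappa}$, because $\|\Xi_1\|\le C$. It is also $O(\varepsilon)$ uniformly in $\tau$, by (12) with $M=DW_s'(D\mathcal P_\tau X_u')^\top$, which is bounded by (F3). Since
$$\int_0^\infty\min(\varepsilon,e^{-\tau/\kappa})\,d\tau\le C\eta,$$
Minkowski's inequality gives $\|\operatorname{Cov}'(\Theta,Y_u')\|=O(\eta)$.

Now $\zeta_s^0$ is affine in $Y'$ with bounded coefficients, so $\|\operatorname{Cov}'(\Theta,\zeta_s^0)\|=O(\eta)$. The difference in claim 3 equals
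$$\operatorname{Cov}'(Z_t,H_s\Delta_s)+\operatorname{Cov}'(\Theta,\zeta_s^0)-\sum_{r<t}R_{t,r}K_r^0\operatorname{Cov}'(H_r\Delta_r,\zeta_s^0).$$
The first and last terms are $O(\eta)$ by claim 2. This closes the induction.

**Step 4: the two estimates.** The first assertion follows from
$$m_t-a_t=(I-K_tH_t)E'\Delta_t+(K_t-K_t^0)(Y_t-H_ta_t^-).$$

For the second, take the block $LDL^\top$ factorization of $\operatorname{Cov}'(\zeta_{0:t})$. Its diagonal factor is at least $I$, because $V_s'$ is independent of $(Z_s,\zeta_{0:s-1})$ under $E'$. As the covariance is bounded, so is the unit triangular factor. That factor has at most $T+1$ block rows, so its inverse is bounded too. Thus $\operatorname{Cov}'(\zeta_{0:t})\succeq cI$, and the same holds for $\zeta^0$.

By claims 1–3, replacing $(Z,\zeta)$ with $(U,\zeta^0)$ in (2) changes its value by $O(\eta\sqrt k)$. The new value is the affine least squares predictor of $U_t$ from $\zeta^0_{0:t}$, evaluated at $\zeta^0_{0:t}=Y_{0:t}$. Now $\zeta^0_{0:t}-Y_{0:t}$ is a unit block triangular image of $Y'_{0:t}-Y_{0:t}$. We may therefore predict from $Y'_{0:t}$ and evaluate at $Y'_{0:t}=Y_{0:t}$. At that point the affine function $U_t-X_t'$ vanishes, so the value is exactly $g_t$. □

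The tolerance (9) lets us pass to finite ensembles. Let $m_t^N,\hat m_t^N$ be obtained from (1) and (2) by using empirical moments over $N$ independent copies of $\omega'$, with pseudo-inverses where necessary.

**Corollary 3.4.** *Assume (A1)–(A3) and $N\ge n^5$. There is an event $\Omega$ of probability at least $1-C/n$ such that, for $t\le T$,*
$$E\big[1_\Omega\big(|m_t^N-m_t|^2+|\hat m_t^N-\hat m_t|^2\big)\big]\le Ck\eta^2.$$

*Proof.* We may assume that $n$ is large. For prescribed gains $K=K_{0:T}$, let $\mathcal Z^K=(Z_t,\zeta_t)_{t\le T}$ be the resulting process. By Step 1 we can choose constants $\beta_t$ successively so that, if $\|K_s\|\le\beta_s$ for $s<t$, the gain formula in (1) has norm at most $\beta_t-1$. Let $\mathcal K=\{K:\|K_t\|\le\beta_t\text{ for all }t\}$.

Fix $H$, $Y$ and $K\in\mathcal K$. By (F1), centred unit linear functionals of $\mathcal Z^K$, and products of two of them, have $L^p$ norms at most $Cp^2$. For such variables, an empirical average deviates from its mean by more than $C(\sqrt{x/N}+x^2/N)$ with probability at most $2e^{-x}$ [21].

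Take $x=n^{9/4}$. Use a union bound over $1/4$-nets of the unit sphere and an $n^{-3}$-net of $\mathcal K$, which together have at most $\exp(Cn^2\log n)$ elements. Outside probability $C/n$, the empirical mean and covariance of $\mathcal Z^K$ are within $Cn^{-1/2}$ of the exact ones, in norm, at every net point.

To cover all of $\mathcal K$, note that
$$|\mathcal Z^K-\mathcal Z^{\tilde K}|\le C\max_t\|K_t-\tilde K_t\|\,|Y-Y'|,\qquad\mathcal Z^0=(X',Y').$$
By Markov's inequality, outside probability $C/n$, both the empirical and the $E'$ averages of $|Y-Y'|^2+|\mathcal Z^0-E'\mathcal Z^0|^2$ are at most $n^2$. Passing to a net point then changes means and covariances by at most $C/n$.

Let $\Omega$ be the event on which all these bounds hold. On $\Omega$, induction on $t$ shows that the empirical gains lie in $\mathcal K$ and satisfy (9). Off $\Omega$, use the mean-field gains. Theorem 3.3 applies to this choice, with a fresh $\omega'$. On $\Omega$, replacing exact moments by empirical ones changes either estimate by at most $Cn^{-1/2}(1+|Y-E'\zeta|)=O(\eta\sqrt k)$. Comparing both filters with $a_t$ and $g_t$ completes the proof. □

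## 4. The fluctuation–dissipation criterion

Let $\Gamma^0$ be the $(T+1)\times(T+1)$ matrix $I+(\sigma_{s,u})$ for fixed sensors, and $I+\operatorname{diag}(\sigma_{s,s})$ for moving sensors. Minimize $b^\top\Gamma^0b$ over vectors supported on $\{0,\dots,s\}$ with $s$th entry 1. Denote the minimizer by $(b_{s,u})_u$ and the minimum by $\gamma_s\in[1,C]$. Put $\hat X_s=\sum_{u\le s}b_{s,u}X_u$. For moving sensors, $\hat X_s=X_s$ and $\gamma_s=1+\sigma_{s,s}$.

**Definition 4.1.** The *fluctuation–dissipation defect* is
$$\mathcal D=\frac1n\sum_{0\le s<t\le T}\big\|\operatorname{Cov}(X_t-R_{t,s}X_s,\hat X_s)\big\|_F^2.$$

It is at most $C$, and it depends neither on $k$ nor on the realized sensors.

**Theorem 4.2.** *Assume (A1)–(A3).*

*(a) The mean-field EnKF satisfies*
$$ck\mathcal D-Ck\eta^2\le\sum_{t\le T}E|m_t-x_t^*|^2\le Ck(\mathcal D+\eta^2).$$

*(b) For moving sensors, $E|m_t-x_t^*|^2$ differs from (3) by at most $Ck\eta$.*

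*(c) The corrected estimate satisfies $E|\hat m_t-x_t^*|^2\le Ck\eta^2$ for $t\le T$.*

*In particular, along any sequence of models with $L,d,T$ fixed and $k/n\to0$, the corrected estimate is asymptotically optimal. The mean-field EnKF is asymptotically optimal if and only if $\mathcal D\to0$.*

*Proof.* Part (c) follows from Theorems 2.2(a) and 3.3. The same theorems show that $m_t-x_t^*$ is within $C\eta\sqrt k$ of $a_t-g_t$ in $L^2$. It remains to compare two linear filters.

Write $\|\cdot\|_H$ for the $L^2$ norm given $H$. Let $g_t^-$ be the best affine predictor of $X_t$ from $Y_{0:t-1}$. The innovations $e_t=Y_t-H_tg_t^-$ are uncorrelated given $H$, and their covariances satisfy $I\preceq S_t\preceq CI$. With $\mathsf G_{t,s}=\operatorname{Cov}_H(X_t,e_s)S_s^{-1}$,
$$g_t^-=EX_t+\sum_{s<t}\mathsf G_{t,s}e_s,\qquad g_t=g_t^-+\mathsf G_{t,t}e_t.$$

Put $\delta_t=a_t^--g_t^-$. It is a centred affine function of $Y_{0:t-1}$, so
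$$P_t^0=\operatorname{Cov}_H(X_t-g_t^-)+\operatorname{Cov}_H\delta_t.$$
The gain $\mathsf G_{t,t}$ is given by the formula for $K_t^0$ with the last summand omitted. All these covariances are bounded, so
$$\|K_t^0-\mathsf G_{t,t}\|_F\le C\|\operatorname{Cov}_H(\delta_t)H_t^\top\|_F\le C\|H_t\delta_t\|_H.$$
Since $a_t-a_t^-=K_t^0(e_t-H_t\delta_t)$, we obtain
$$\|a_t-a_t^--\mathsf G_{t,t}e_t\|_H\le C\|H_t\delta_t\|_H.\tag{15}$$
Also,
$$a_t-g_t=(I-K_t^0H_t)\delta_t+(K_t^0-\mathsf G_{t,t})e_t.$$
The two terms are orthogonal, and $(I-K_t^0H_t)^{-1}=I+P_t^0H_t^\top H_t$ is bounded. Hence $\|a_t-g_t\|_H$ and $\|\delta_t\|_H$ are comparable up to constants.

Define
$$\delta_t^0=\sum_{s<t}(R_{t,s}\mathsf G_{s,s}-\mathsf G_{t,s})e_s.$$
By (15), $\|\delta_t-\delta_t^0\|_H\le C\sum_{s<t}\|H_s\delta_s\|_H$. Induction on $t$ now shows that $\sum_t\|\delta_t\|_H^2$ and $\sum_t\|\delta_t^0\|_H^2$ are comparable. By orthogonality,
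$$\|\delta_t^0\|_H^2=\sum_{s<t}\big\|\operatorname{Cov}_H(X_t-R_{t,s}X_s,e_s)S_s^{-1/2}\big\|_F^2.$$

We next average over $H$. Apply Lemma 2.1 to $\Sigma_{s,u}-\sigma_{s,u}I$ when $H_s=H_u$, and to $\Sigma_{s,u}$ otherwise. This gives
$$E\|\operatorname{Cov}_HY-\Gamma^0\otimes I_k\|_F^2\le Ck^2/n.$$
Both matrices lie between $I$ and $CI$. On that set, $S_s^{-1/2}$ and the coefficients expressing $e_s$ through $Y_{0:s}$ are Lipschitz functions of the covariance, in Frobenius norm. So, with mean square error at most $Ck^2/n$, the matrix $\operatorname{Cov}_H(X_t-R_{t,s}X_s,e_s)S_s^{-1/2}$ can be replaced by
$$\gamma_s^{-1/2}\operatorname{Cov}(X_t-R_{t,s}X_s,\hat X_s)H_s^\top.$$
As $E\|MH_s^\top\|_F^2=(k/n)\|M\|_F^2$ for deterministic $M$, part (a) follows. We also obtain $E|\delta_t|^2\le Ck$.

For moving sensors, $H_s$ is independent of $\delta_s$. Thus $E|H_s\delta_s|^2=(k/n)E|\delta_s|^2\le Ck^2/n$. By (15), $E|a_t-g_t-\delta_t^0|^2\le Ck^2/n$. The preceding evaluation of $E|\delta_t^0|^2$ gives (b). □

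The same averaging applies to $g_t-EX_t=\sum_{s\le t}\mathsf G_{t,s}e_s$. With Theorem 2.2(a), it gives the excess risk of ignoring the data:
$$\Big|E|x_t^*-EX_t|^2-\frac kn\sum_{s\le t}\gamma_s^{-1}\|\operatorname{Cov}(X_t,\hat X_s)\|_F^2\Big|\le Ck\eta.\tag{16}$$

In the following examples $k/n\to0$.

**Example 1 (linear dynamics).** Here $X_t-R_{t,s}X_s$ is independent of $X_{0:s}$, so $\mathcal D=0$ for every noise satisfying (A1). In fact $m_t=g_t$, since both obey the Kalman recursion. For strict contractions, Theorem 2.2(b) then gives excess risk $o(k)$ uniformly in time.

**Example 2 (strongly nonlinear, yet optimal).** Suppose that the sensors move and that each $X_s$ is Gaussian. The path need not be Gaussian. Gaussian integration by parts in $X_s$ gives $\Sigma_{t,s}=R_{t,s}\Sigma_{s,s}$, so $\mathcal D=0$.

For a concrete case, let $n$ be even. Let $\Psi$ rotate each pair of coordinates through an angle that is a fixed smooth, compactly supported function of its squared radius. Take $F_t=\alpha O\Psi$, with $O$ orthogonal and $0<\alpha\le1$. Take $X_0\sim N(0,I)$ and $W_t\sim N(0,(1-\alpha^2)I)$ for $t\ge1$. Every $X_t$ is standard Gaussian, so the EnKF is asymptotically optimal however strong the fixed twist is.

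**Example 3 (worse than ignoring the data).** Let $T=1$, let $X_0$ be uniform on $[-1,1]^n$, and let $W_1=0$. Let $F_1$ apply to each coordinate the Legendre polynomial of a fixed odd degree $j\ge3$, extended outside $[-1,1]$ with bounded derivatives. Then
$$\Sigma_{0,0}=I/3,\qquad\Sigma_{1,0}=0,\qquad R_{1,0}=I,\qquad\Sigma_{1,1}=I/(2j+1).$$
So $\mathcal D=1/9$ for either kind of sensor. For moving sensors, the excess risk of $m_1$ is $k/12+o(k)$. By (16), that of the constant estimate $EX_1$ is only
$$\frac{k}{(2j+1)(2j+2)}+o(k).$$
The ratio can be made arbitrarily large by the choice of $j$.

**Example 4 (failure with Gaussian noise).** Let $X_t=\sin X_{t-1}+W_t$ coordinatewise, with all $W_t$ standard Gaussian, moving sensors and $T\ge2$. Let $z$ be the sine of a standard Gaussian variable, and put $\mu=Ez^2=(1-e^{-2})/2$. Integrating over $W_1$ gives
$$\Sigma_{2,1}-R_{2,1}\Sigma_{1,1}=e^{-1/2}\big(E[z\sin z]-\mu E\cos z\big)I.$$
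On $[-1,1]$ we have $z\sin z\ge5z^2/6$ and $\cos z\le1-11z^2/24$. The bracket is therefore at least $\mu(11\mu-4)/24>0$, and the EnKF is not asymptotically optimal.

**Remark 2.** By Theorem 4.2, $E|m_t-\hat m_t|^2$ equals the excess risk of the EnKF up to $Ck\eta$. The loss can thus be assessed from the filter's own output, without the true state or the Bayes filter.

## 5. Concluding remarks

Under (A1)–(A3), the explanation proposed in [1] holds for Gaussian regression on the observation record, over the full range $k=o(n)$. It carries over to the mean-field EnKF exactly when the fluctuation–dissipation defect tends to zero. When it does not, the ensemble still contains an asymptotically optimal estimate, and (2) extracts it.

Our results concern conditional means and states of bounded covariance, so most of the state remains unresolved by the data. The bounds for the nonlinear EnKF have constants that depend on the horizon, and we do not know whether they hold uniformly in time. The ensemble size in Corollary 3.4 has an exponent independent of $T$, but it is far above the sizes used in practice. Small localized ensembles and structured sensor networks remain to be treated.
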